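\documentclass{article}

\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newcommand{\E}{\mathbb{E}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cT}{\mathcal{T}}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{remark}
\newtheorem{observation}[theorem]{Observation}

\title{Exponential Reward-Weighted SFT Under Noisy Rewards:\\ Why One Identity Suffices}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Post-training a recommender with weights $\exp(r/\lambda)$ can lower its value when the observed rewards are noisy. \citet{chidambaram2026} bound this loss in two theorems, one independent of the temperature $\lambda$ and one that improves as $\lambda$ grows. They prove the first by a variational principle, and the second by comparison with a noise-free policy in total variation. We give one short proof of both. Measuring rewards relative to the value of the \emph{fine-tuned} policy expresses the loss as an average with no partition function in it. When the noise is at most $\epsilon$, only actions with advantage between $0$ and $2\epsilon$ contribute positively to this average, and the two theorems follow term by term. The proof uses a union bound, a sign check, and $e^t\ge 1+t$. It needs no additional hypothesis, and it improves the temperature-dependent bound from $R_{\max}(e^{2\epsilon/\lambda}-1)$ to $\min\{2R_{\max}\epsilon,\epsilon^2\}/\lambda$ for every $\lambda>0$.
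\end{abstract}

\section{Introduction}

Exponential reward-weighted supervised fine-tuning (Exp-RSFT) adapts a generative recommender to logged feedback by weighting each example with its exponentiated reward. Its target is the logging policy $\pi_\beta$ tilted toward items with high observed reward. If the rewards are exact, the tilted policy $\pi_\lambda$ is at least as good as $\pi_\beta$. If they are noisy, the tilt may favor the wrong items, and one wants to know how much value can be lost.

\citet{chidambaram2026} answer this question for $\sigma$-sub-Gaussian noise on a catalog $\cA$. Let $\epsilon=\sigma\sqrt{2\log(2|\cA|/\delta)}$. With probability at least $1-\delta$, the loss is at most $2\epsilon$ (their Theorem~4.3), and it is at most $R_{\max}(e^{2\epsilon/\lambda}-1)$ when true rewards lie in $[0,R_{\max}]$ (their Theorem~4.4). We treat the two statements together as their main result. After a union bound, their analysis has three components.

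\begin{itemize}
\item \textbf{A Variational Principle.} The first bound uses the optimality of $\pi_\lambda$ for a KL-regularized objective, followed by a conversion from observed to true rewards.
\item \textbf{An Auxiliary Policy.} The second bound passes through the tilt by the true rewards, for which improvement is proved separately.
\item \textbf{A Perturbation Estimate.} The two tilts are compared by bounding, in turn, the ratio of their partition functions, their likelihood ratio, their total variation distance, and the difference of their values.
\end{itemize}

All three can be dropped. Let $A$ be the true advantage function of $\pi_\lambda$, and let $w$ be \emph{any} positive multiple of the training weights. Then
\[
V^{\pi_\beta}-V^{\pi_\lambda}=\E_{\pi_\beta}\bigl[A\,(1-w)\bigr],
\]
because $A$ has mean zero under $\pi_\lambda$. We can choose the multiple so that $w=e^{(A-u)/\lambda}$ with $0\le u\le 2\epsilon$. A term of the average is then positive only if $0<A<2\epsilon$. Our contributions are as follows.

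\begin{itemize}
\item \textbf{One argument gives both guarantees.} Bounding $1-w$ by $1$ on the positive terms gives the first theorem. Bounding it by $2\epsilon/\lambda$ gives the second. Noise-free improvement is the case $\epsilon=0$ and is no longer a prerequisite.
\item \textbf{The shorter argument gives a stronger bound.} The loss is at most $2R_{\max}\epsilon/\lambda$ at every temperature, whereas the earlier linear bound was $4R_{\max}\epsilon/\lambda$ for $\lambda\ge2\epsilon$. The same line gives $\epsilon^2/\lambda$ with no bound on the rewards.
\end{itemize}

\section{Related Literature}

Exponential reward weighting goes back at least to reward-weighted regression \citep{peters2007}, and its advantage-weighted form is standard in offline reinforcement learning \citep{wang2018,peng2019,nair2020}. For exact advantages, \citet{wang2018} prove improvement by subtracting a threshold that separates the actions gaining probability from those losing it, so that all terms have one sign. In a bandit this is an instance of Chebyshev's inequality for similarly ordered sequences \citep{hardy1952}. Our sign check descends from that argument. The difference is that we subtract the value of the new policy and allow a window of width $2\epsilon$ in which the sign may be wrong.

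The closest work is \citet{chidambaram2026}, whose proofs are the only ones we know of for the two noisy-reward theorems. The model, the original statements, and the union bound are taken from that paper. The total variation estimate behind its second theorem also appears in \citet[Lemma~1]{dong2026}, for errors in a learned critic. Such an estimate charges for every change that noise makes to the policy. We only need to charge for changes that lower the value, which is why it can be avoided.

Our identity has familiar relatives. \citet[Theorem~1]{shapira2026} write the change in a statistic under an exponential tilt as its covariance with the weights, divided by the partition function. When $w$ is scaled to have mean one, our identity is that formula. The equality $\E_{\pi_\beta}[A]=V^{\pi_\beta}-V^{\pi_\lambda}$ is the one-step performance difference lemma \citep{kakade2002}, and clearing the denominator of a ratio by subtracting its value is the standard device of fractional programming \citep{dinkelbach1967}. Our contribution is to use the resulting freedom in the scale of $w$ to bound the noisy loss term by term.

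Improvement under inexact rewards can also be studied by mirror ascent. For example, \citet{vaswani2023} give a lower bound on the return whose error term is a centered log-moment-generating function of the critic's error. Hoeffding's lemma bounds such a term by a quadratic in the error, so we do not claim the quadratic dependence on $\epsilon$ as a new phenomenon. We record it because it takes no further work here.

\section{Background}

\subsection{Problem Setting}

Consider a contextual bandit with contexts $\cS$, a finite action set $\cA$, and true reward $r^*:\cS\times\cA\to\mathbb{R}$. A context is a user's history and an action is an item. Values and advantages always refer to the true reward:
\[
V^\pi(s)=\sum_{a\in\cA}\pi(a|s)\,r^*(s,a),\qquad A^\pi(s,a)=r^*(s,a)-V^\pi(s).
\]
The learner observes $\hat r=r^*+\xi$, where $\xi$ is noise. The logging policy $\pi_\beta$ is arbitrary and need not have full support.

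\subsection{The Exponential Reward-Weighted Policy}

For a temperature $\lambda>0$, the Exp-RSFT policy is
\begin{equation}\label{eq:policy}
\pi_\lambda(a|s)\propto\pi_\beta(a|s)\exp\bigl(\hat r(s,a)/\lambda\bigr),
\end{equation}
normalized over $a$. This is the policy analyzed by \citet[Appendices~A.2 and~A.3]{chidambaram2026}. As they note, it is unchanged when a constant is subtracted from all rewards in a context. The next observation gives a formula for the loss that has the same invariance.

\begin{observation}[Value Gap Identity]\label{obs:gap}
Fix a context $s$ and a realization of the noise, and write $A(a)=A^{\pi_\lambda}(s,a)$. For any positive weights $w$ with $\pi_\lambda(a|s)\propto\pi_\beta(a|s)\,w(a)$,
\begin{equation}\label{eq:gap}
V^{\pi_\beta}(s)-V^{\pi_\lambda}(s)=\sum_a\pi_\beta(a|s)\,A(a)\bigl(1-w(a)\bigr).
\end{equation}
Indeed, $\sum_a\pi_\beta(a|s)A(a)$ is the left side, while $\sum_a\pi_\beta(a|s)w(a)A(a)$ is a multiple of $\sum_a\pi_\lambda(a|s)A(a)=0$.
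\end{observation}

\section{Theoretical Analysis}

The statements below are numbered as in \citet{chidambaram2026}. We start with exact rewards, where no term of \eqref{eq:gap} is positive (proof in Appendix~\ref{app:monotonic}). This case illustrates the method and is not used later.

\begin{proposition}[Improvement With Exact Rewards]\label{prop:monotonic}
If $\hat r=r^*$, then $V^{\pi_\lambda}(s)\ge V^{\pi_\beta}(s)$ for every $s\in\cS$ and $\lambda>0$.
\end{proposition}

For noisy rewards we need only a tail condition on each action.

\begin{assumption}[Sub-Gaussian Noise]\label{ass:noise}
For some $\sigma>0$, each $\xi(s,a)$ is centered and $\sigma$-sub-Gaussian. We use this only through the standard tail bound
\[
\mathrm{P}\bigl(|\xi(s,a)|>t\bigr)\le 2e^{-t^2/(2\sigma^2)}\qquad(t>0).
\]
\end{assumption}

The original assumption also asks for independence across actions, which neither the original proofs nor ours use. For $\delta\in(0,1)$, set
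\[
\epsilon=\sigma\sqrt{2\log(2|\cA|/\delta)}.
\]
The first guarantee does not involve the temperature (proof in Appendix~\ref{app:noisy}).

\begin{theorem}[Improvement Up to the Noise Level]\label{thm:noisy}
Suppose Assumption~\ref{ass:noise} holds, and fix $s\in\cS$ and $\delta\in(0,1)$. On an event of probability at least $1-\delta$, every $\lambda>0$ satisfies
\begin{equation}\label{eq:first}
V^{\pi_\lambda}(s)\ge V^{\pi_\beta}(s)-2\epsilon .
\end{equation}
\end{theorem}

At high temperature, the actions that contribute positively to \eqref{eq:gap} have weights close to one. This gives the second guarantee (proof in Appendix~\ref{app:temp}).

\begin{theorem}[Dependence on the Temperature]\label{thm:temp}
On the event of Theorem~\ref{thm:noisy}, every $\lambda>0$ satisfies
\begin{equation}\label{eq:quadratic}
V^{\pi_\lambda}(s)\ge V^{\pi_\beta}(s)-\frac{\epsilon^2}{\lambda}.
\end{equation}
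If $r^*(s,a)\in[0,R_{\max}]$ for all $a$, then on the same event
\begin{equation}\label{eq:second}
V^{\pi_\lambda}(s)\ge V^{\pi_\beta}(s)-\frac{2R_{\max}\epsilon}{\lambda}
\ge V^{\pi_\beta}(s)-R_{\max}\bigl(e^{2\epsilon/\lambda}-1\bigr).
\end{equation}
\end{theorem}

Inequality \eqref{eq:first} is Theorem~4.3 of \citet{chidambaram2026}. Inequality \eqref{eq:second} contains both parts of their Theorem~4.4, since $2R_{\max}\epsilon/\lambda\le4R_{\max}\epsilon/\lambda$. To keep the loss within a tolerance $\eta>0$, it now suffices to take
\[
\lambda\ge\frac{\epsilon\,\min\{\epsilon,\,2R_{\max}\}}{\eta}.
\]

For $\lambda\ge\epsilon$, no argument that uses only $|\xi|\le\epsilon$ can improve Theorem~\ref{thm:temp} by more than a constant factor. To see this, let $d=\min\{\epsilon,R_{\max}\}$, and take two equally likely actions with true rewards $(0,d)$ and noise $(\epsilon,-\epsilon)$. Since $\tanh x\ge x/2$ on $[0,1/2]$, the loss is
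\[
\frac d2\tanh\frac{2\epsilon-d}{2\lambda}\ \ge\ \frac d2\tanh\frac{\epsilon}{2\lambda}\ \ge\ \frac{d\epsilon}{8\lambda},
\]
while the theorem bounds it by $2d\epsilon/\lambda$.

\section{Extension to the MDP Setting}

\citet{chidambaram2026} also apply their guarantees to whole trajectories. Let $\cT$ be a finite set of trajectories with logging distribution $\pi_\beta$, true return $R^*$, and observed return $\hat R=R^*+\xi$, and let
\[
\pi_\lambda(\tau)\propto\pi_\beta(\tau)\exp\bigl(\hat R(\tau)/\lambda\bigr).
\]
This is \eqref{eq:policy} with action set $\cT$. If each $\xi(\tau)$ is centered and $\sigma$-sub-Gaussian, Theorems~\ref{thm:noisy} and~\ref{thm:temp} therefore bound $\E_{\pi_\beta}[R^*]-\E_{\pi_\lambda}[R^*]$, with $|\cT|$ in place of $|\cA|$ and with $[0,R_{\max}]$ the range of the return. Trajectories that share steps may have dependent noise, which Assumption~\ref{ass:noise} permits.

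\section{Limitations}

Like the original theorems, ours concern the exact policy \eqref{eq:policy} at a fixed context. They do not account for fitting a parametric model to a finite log, and they bound the loss without promising a strict gain. The two-action example shows tightness for worst-case bounded noise only. In the MDP setting, the bounds apply to the tilted distribution on trajectories, which need not be realized by any policy when transitions are stochastic.

\section*{Impact Statement}

This note simplifies the analysis of an existing method and introduces no new algorithm or data.

\appendix
\section{Proofs}

We fix the context $s$ and drop it from the notation. As in Observation~\ref{obs:gap}, $A(a)=r^*(a)-V^{\pi_\lambda}$. We call $A(a)(1-w(a))$ the \emph{term} of action $a$. By \eqref{eq:gap}, the loss $V^{\pi_\beta}-V^{\pi_\lambda}$ is an average of the terms, so any nonnegative upper bound on the positive terms bounds the loss.

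\subsection{Proposition~\ref{prop:monotonic} Proof}\label{app:monotonic}

\begin{proof}
Here $A$ differs from $\hat r$ by a constant, so \eqref{eq:gap} applies with $w=e^{A/\lambda}$. No term $A(1-e^{A/\lambda})$ is positive.
\end{proof}

\subsection{Theorem~\ref{thm:noisy} Proof}\label{app:noisy}

\begin{proof}
\textbf{Step 1:} Each action has $\mathrm{P}(|\xi(a)|>\epsilon)\le\delta/|\cA|$. By a union bound, with probability at least $1-\delta$,
\[
u(a):=\epsilon-\xi(a)\in[0,2\epsilon]\qquad\text{for all }a\in\cA.
\]
Fix a realization in this event, and any $\lambda>0$.

\textbf{Step 2:} The function $A-u=\hat r-V^{\pi_\lambda}-\epsilon$ differs from $\hat r$ by a constant, so \eqref{eq:gap} applies with
\[
w=e^{(A-u)/\lambda}.
\]
The term $A(1-w)$ has the sign of $A(u-A)$. Since $u\ge0$, it is positive only when
\begin{equation}\label{eq:window}
0<A<u\le2\epsilon .
\end{equation}
In that case $A(1-w)\le A\le2\epsilon$, which proves \eqref{eq:first}.
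\end{proof}

\subsection{Theorem~\ref{thm:temp} Proof}\label{app:temp}

\begin{proof}
Keep the same event and weights. By \eqref{eq:window} and $e^t\ge1+t$, every positive term satisfies
\[
A(1-w)\le\frac{A(u-A)}{\lambda}\le\frac{A(2\epsilon-A)}{\lambda}.
\]
The last numerator equals $\epsilon^2-(A-\epsilon)^2\le\epsilon^2$, which proves \eqref{eq:quadratic}. If $r^*\in[0,R_{\max}]$, then $A\le R_{\max}$, so that numerator is also at most $2R_{\max}\epsilon$. Together with $2\epsilon/\lambda\le e^{2\epsilon/\lambda}-1$, this proves \eqref{eq:second}.
\end{proof}

\end{document}
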